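# The Exact Penalty Threshold of Inexact ADMM for Joint Sparsification and Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

ASQ sparsifies and quantizes a model by running ADMM over a finite feasible set. For a $\beta$-smooth objective and relative error $\varepsilon$ in the continuous update, it is known to converge when the penalty satisfies $\lambda>5(\beta+\varepsilon)$. However, large penalties weaken the stationarity of the limit, and the tight theory of nonconvex ADMM assumes exact updates in the opposite order. To address this, we determine the exact convergence region for a constant penalty and Euclidean projection. On every sparse–quantized set with a nonzero level and a nontrivial sparsity budget, convergence is guaranteed **if and only if $\lambda>2(\beta+\varepsilon)$**. More generally, we give the exact error tolerance in closed form for every lower curvature bound $\mu\in[-\beta,\beta/2]$. For convex objectives and small $\varepsilon$, the critical penalty is $\beta+\varepsilon^2/(3\beta)+O(\varepsilon^4/\beta^3)$. Moreover, under the analogous error criterion, the opposite update order has exact thresholds $2(\beta+\varepsilon)$ for smooth objectives and $\beta+2\varepsilon$ for smooth convex ones.

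## 1 Introduction

Joint sparsification and quantization asks for a good model among finitely many sparse, low-precision weight vectors. ASQ (Anonymous, 2026) approaches this problem with the Alternating Direction Method of Multipliers (ADMM), alternating an approximate training step, a projection and a dual step. Its main theorem shows that the compressed weights become constant at a $\lambda$-stationary point once $\lambda>5(\beta+\varepsilon)$.

The size of this threshold matters. A $\lambda$-stationary point is a fixed point of projected gradient descent with step $1/\lambda$, and on a finite set every feasible point has this property for large $\lambda$. The guarantee is therefore most informative at the smallest admissible penalty. Existing tight analyses do not locate this penalty. They rely on an identity between the dual variable and the gradient, which fails when the dual step follows the projection, as it does in ASQ.

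In this work, we find the exact threshold, leaving the algorithm and assumptions of that theorem unchanged. We show that a difference of Moreau envelopes decreases along the iterates. The key tool is a three-point inequality which shows that quadratics are the worst case for each step. Whenever the resulting decrease is not guaranteed to be positive, a worst-case quadratic produces a cycle of length two.

For smooth objectives, this replaces the factor $5$ by the optimal factor $2$. For convex objectives it reveals a second regime, in which a small error raises the critical penalty only quadratically. We also determine the thresholds of the opposite update order for these two classes, improving the inexact guarantee of Huang et al. (2021). In that order, the cost of error is linear for convex objectives as well.

## 2 Background

Most analyses of nonconvex ADMM update the smooth block immediately before the dual variable (Li & Pong, 2015; Wang et al., 2019; Mei et al., 2026). We call this the *$z$-first* order. For exact updates in this order, Themelis & Patrinos (2020) obtained the tight condition $\lambda>\max\{\beta,-2\mu\}$, where $\mu$ is a lower curvature bound. Our region reduces to the same condition at $\varepsilon=0$. Our counterexamples follow their idea of testing the method on constraint sets with one or two points.

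For finite feasible sets, Huang et al. (2021) introduced $\lambda$-stationarity. They proved that limit points of exact $z$-first ADMM have this property when $\mu\le0$ and $\lambda(\lambda+\mu)>2\beta^2$, and gave a sufficient condition for inexact updates with bounded iterates. Lee et al. (2026) state a limit-point guarantee for pruning in the ASQ order under the same exact-update condition, as a corollary of that $z$-first theory. Other guarantees assume summable errors (Wang et al., 2019), convexity of both terms (Eckstein & Yao, 2018), or penalties tending to infinity (Lucas et al., 2026).

Our potential is essentially the difference-of-Moreau-envelopes function of Themelis et al. (2020), who related it to the forward–backward envelope; see also Sun & Sun (2021). Our three-point inequality is proved by combining interpolation inequalities, as in performance estimation (Taylor et al., 2017). The passage from summable steps to finite identification follows the ASQ proof. The new ingredients are the sharp decrease of this potential along inexact ADMM and the matching cycles. To our knowledge, no necessary and sufficient condition for this relative-error setting was known in either order.

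## 3 Method

### 3.1 Problem Formulation

We minimize $f$ over a finite set $\mathcal C\subset\mathbb R^n$ with at least two points. Let $f_{\min}=\min_{\mathcal C}f$, let $\delta$ be the least distance between distinct points of $\mathcal C$, and let $\Pi_{\mathcal C}$ be the set-valued Euclidean projection. A *nontrivial sparse–quantized set* is
$$\mathcal C=\{z\in\mathcal G^n:\|z\|_0\le k\},\qquad 1\le k<n,$$
where the finite grid $\mathcal G$ contains $0$ and a nonzero level.

Let $\phi_t(x)=f(x)+\frac\lambda2\|x-z^t+u^t\|^2$. From any $z^0\in\mathcal C$ and $u^0\in\mathbb R^n$, ASQ iterates
$$x^{t+1}\approx\arg\min_x\phi_t(x),\qquad z^{t+1}\in\Pi_{\mathcal C}(x^{t+1}+u^t),\qquad u^{t+1}=u^t+x^{t+1}-z^{t+1}.\tag{1}$$

**Assumption 3.1 (Curvature).** *The gradient of $f$ is $\beta$-Lipschitz with $\beta>0$, and $f-\frac\mu2\|\cdot\|^2$ is convex, where $\mu\in[-\beta,\beta/2]$.*

Every $\beta$-smooth function satisfies this with $\mu=-\beta$, which is the setting of the ASQ theorem.

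**Assumption 3.2 (Inexact $x$-update).** *For some $\varepsilon\ge0$ and all $t\ge0$, $\|\nabla\phi_t(x^{t+1})\|\le\varepsilon\|x^{t+1}-z^t\|$.*

**Definition 3.1 (Settling).** Let $T(z)=z-\lambda^{-1}\nabla f(z)$. A point $\bar z$ is *$\lambda$-stationary* if $\bar z\in\Pi_{\mathcal C}(T(\bar z))$. A run *settles* if $z^t$ is eventually equal to such a point and $x^t$ converges to it.

### 3.2 A Potential for the ASQ Order

For $\lambda>\beta$, we measure progress by
$$\Phi^t=\max_{w\in\mathbb R^n}\Big\{f(w)+\lambda\langle u^t,w-z^t\rangle-\tfrac\lambda2\|w-z^t\|^2\Big\}.\tag{2}$$
The maximand is the augmented Lagrangian with the sign of the penalty reversed. It is strongly concave, and the choice $w=z^t$ gives $\Phi^t\ge f(z^t)$.

The change in $\Phi^t$ involves the values of a smooth function at two points and its gradient at a third, extrapolated point. The next result bounds such expressions. We say that a differentiable $H$ has *curvature in $[A,B]$* if $H-\frac A2\|\cdot\|^2$ and $\frac B2\|\cdot\|^2-H$ are convex.

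**Proposition 3.1 (Three-Point Inequality).** *Let $H$ have curvature in $[A,B]$ with $A<B$. Given $v,v',y\in\mathbb R^n$, put $d=v'-v$ and $m=\frac12(v+v')-y$. If $\|m\|\ge\frac12\|d\|$, then*
$$H(v')-H(v)-\langle\nabla H(y),d\rangle\le\frac{A+B}2\langle m,d\rangle+\frac{B-A}2\|m\|\,\|d\|.\tag{3}$$

Appendix A contains the proof.

### 3.3 Convergence Analysis

For $\lambda>\beta$, define the *critical tolerance*
$$\varepsilon^\star(\lambda)=\begin{cases}\dfrac\lambda2+\mu, & \text{if }\ 3\lambda(\beta-\mu)\le2(\lambda-\mu)(2\lambda-\beta-\mu),\\[3mm] \dfrac{\sqrt{3\lambda(\lambda-\beta)(\lambda-\mu)(2\beta+2\mu-\lambda)}}{2\lambda-\beta-\mu}, & \text{otherwise.}\end{cases}\tag{4}$$

**Theorem 3.1 (Convergence).** *Let $\mathcal C$ be finite, let Assumptions 3.1 and 3.2 hold, and suppose that*
$$\lambda>\beta\qquad\text{and}\qquad\varepsilon<\varepsilon^\star(\lambda).\tag{5}$$
*Put $\sigma=\lambda(\varepsilon^\star(\lambda)-\varepsilon)/(\lambda-\mu)$. Then every run of (1) has the following properties.*

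1. ***Sufficient decrease:*** *$f(z^{t+1})\le\Phi^{t+1}\le\Phi^t-\sigma\|x^{t+1}-z^t\|^2$ for all $t\ge0$.*
2. ***Finite-time identification:*** *$z^t$ is eventually equal to some $\bar z\in\mathcal C$, and*
$$\#\{t\ge0:z^{t+1}\ne z^t\}\le\Big(\frac{\lambda+2\beta+2\varepsilon}{\lambda-\beta}\Big)^2\,\frac{\Phi^0-f_{\min}}{\sigma\delta^2}.$$
3. ***Stationarity and linear convergence:*** *$\bar z$ is $\lambda$-stationary, and $\|x^t-\bar z\|+\|u^t+\lambda^{-1}\nabla f(\bar z)\|=O(\kappa^t)$, where*
$$\kappa=\frac{\beta+\varepsilon}{\sqrt{(\beta+\varepsilon)^2+\lambda(\lambda+2\mu-2\varepsilon)}}<1.$$

These properties imply all three conclusions of the ASQ theorem. Condition (5) cannot be weakened for any grid or nontrivial sparsity budget.

**Theorem 3.2 (Sharpness).** *Let $\mathcal C$ be any nontrivial sparse–quantized set. Let $\beta,\lambda>0$, $\mu\in[-\beta,\beta/2]$ and $\varepsilon\ge0$ violate (5). Then there are a quadratic $f$ and a run of (1), satisfying Assumptions 3.1 and 3.2, such that $(x^t,z^t)$ is nonconstant and has period two.*

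*If $\lambda<\beta$, or if $\lambda>\beta$ and $\varepsilon>\varepsilon^\star(\lambda)$, the support of $z^t$ changes at every step and every projection in the run is unique.*

Substituting $\mu=-\beta$ and $\mu=0$ in (4) gives the two main special cases.

**Corollary 3.1.** *Fix a nontrivial sparse–quantized set and consider runs satisfying Assumption 3.2.*

1. *All runs settle for all $\beta$-smooth $f$ if and only if $\lambda>2(\beta+\varepsilon)$.*
2. *All runs settle for all convex $\beta$-smooth $f$ if and only if either $\lambda\ge\frac54\beta$ and $\varepsilon<\lambda/2$, or*
$$\beta<\lambda<\tfrac54\beta\qquad\text{and}\qquad\varepsilon<\frac{\lambda\sqrt{3(\lambda-\beta)(2\beta-\lambda)}}{2\lambda-\beta}.$$

In the convex case, $\varepsilon^\star(\lambda)^2=3\beta(\lambda-\beta)+O((\lambda-\beta)^2)$ as $\lambda\downarrow\beta$. The infimum of admissible penalties is thus $\beta+\varepsilon^2/(3\beta)+O(\varepsilon^4/\beta^3)$ as $\varepsilon/\beta\to0$.

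*Proof sketch.* Proposition 3.1 reduces the decrease of $\Phi^t$ to a minimization over one scalar, whose value is (4). Conversely, the minimizing scalar determines a direction that mixes the curvatures $\mu$ and $\beta$. The iterates can oscillate along this direction, and a linear term in $f$ confines the projections to two feasible points. Appendices B and C give the full proofs.

## 4 Extensions

We first determine the thresholds of the opposite update order (Section 4.1). We then examine two practical components of ASQ: scale optimization (Section 4.2) and sensitivity weighting (Section 4.3). Proofs are in Appendix D.

### 4.1 The Opposite Update Order

From any $x^0$ and $u^0$, the $z$-first iteration with the analogous error criterion is
$$\begin{gathered}z^{t+1}\in\Pi_{\mathcal C}(x^t+u^t),\\ \|\nabla f(x^{t+1})+\lambda(x^{t+1}-z^{t+1}+u^t)\|\le\varepsilon\|x^{t+1}-z^{t+1}\|,\\ u^{t+1}=u^t+x^{t+1}-z^{t+1}.\end{gathered}\tag{6}$$

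**Theorem 4.1 (Exact Thresholds for the $z$-First Order).** *Fix a nontrivial sparse–quantized set.*

1. *All runs of (6) settle for all $\beta$-smooth $f$ if and only if $\lambda>2(\beta+\varepsilon)$.*
2. *All runs of (6) settle for all convex $\beta$-smooth $f$ if and only if $\lambda>\beta+2\varepsilon$.*

*Both conditions are sufficient on every finite set.*

The two orders therefore differ. For convex objectives with $\beta=1$ and $\varepsilon=\frac12$, the ASQ order always settles at $\lambda=\frac54$, whereas (6) can cycle for every $\lambda\le2$.

For these two classes, the result also improves Theorem 4.1 of Huang et al. (2021). Their $\gamma$-approximate updates satisfy (6) with $\varepsilon=(\lambda+\beta)\gamma$. Their condition implies $\lambda(\lambda+\mu)>4\beta^2+16\varepsilon^2$, which is strictly more restrictive than ours for both $\mu=-\beta$ and $\mu=0$. In addition, we do not assume bounded iterates, and we obtain convergence of the whole sequence.

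### 4.2 Quantization Scale Optimization

The decrease of $\Phi^t$ does not need a global projection.

**Proposition 4.1 (Partial Projection).** *Replace the $z$-update in (1) by any $z^{t+1}\in\mathcal C$ that is at least as close to $x^{t+1}+u^t$ as every point of a set $\mathcal N_t$ with $z^t\in\mathcal N_t\subseteq\mathcal C$. Then Theorem 3.1 remains valid, with $\lambda$-stationarity replaced by*
$$\|\bar z-T(\bar z)\|\le\|w-T(\bar z)\|\quad\text{for every $w$ that lies in infinitely many $\mathcal N_t$.}$$

This covers any number of ASQ's alternating support and scale updates, provided that the scales come from a fixed finite list and each alternation begins with a projection at the previous scale. Indeed, let $\mathcal C$ be the union of the feasible sets over all scales, and let $\mathcal N_t$ be the feasible set at the previous scale. The first update projects onto $\mathcal N_t$, and later updates do not increase the distance.

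### 4.3 Sensitivity Weighting

ASQ also uses a diagonally weighted projection while keeping the penalty in the $x$-update Euclidean. For arbitrary weights, this variant has no threshold depending only on $\beta$ and $\varepsilon$.

**Proposition 4.2 (Weighted Projection Can Cycle).** *For all $\beta,\lambda>0$, there are a sparse–quantized set in $\mathbb R^2$, fixed positive diagonal weights and a convex $\beta$-smooth quadratic such that (1), with exact $x$-updates and weighted projection, has a run alternating between two supports. Every projection in this run is unique.*

## 5 Discussion

**Scope of the thresholds.** Our results are worst-case statements over objectives, initializations and admissible errors at a constant penalty. A particular network may converge below the threshold. Stochastic inner solvers are covered only on runs where the relative error bound holds.

**Remaining cases.** If $f$ is strongly convex with modulus above $\beta/2$, Theorem 3.1 applies with $\mu=\beta/2$, but we do not claim sharpness for that smaller class. For the $z$-first order, we have determined the exact region only for $\mu=-\beta$ and $\mu=0$. Proposition 4.2 concerns arbitrary weights and does not rule out guarantees that use properties of the Fisher estimate.

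## 6 Conclusion

We have determined when the core ASQ iteration is guaranteed to converge. The exact condition is $\lambda>2(\beta+\varepsilon)$ for smooth objectives, and (5) for every lower curvature bound in $[-\beta,\beta/2]$. The two update orders share the smooth threshold, while on convex objectives the ASQ order is less sensitive to small errors.

---

# Appendix

We use two standard facts.

**(F1)** If $\psi$ has curvature in $[0,L]$, then for all $w,w'$ (Nesterov, 2004, Theorem 2.1.5),
$$\psi(w')\ge\psi(w)+\langle\nabla\psi(w),w'-w\rangle+\tfrac1{2L}\|\nabla\psi(w')-\nabla\psi(w)\|^2.$$

**(F2)** If $K$ has curvature in $[b,a]$ with $b>0$, its conjugate $K^*$ has curvature in $[1/a,1/b]$, and $\nabla K^*=(\nabla K)^{-1}$ (Rockafellar & Wets, 1998, Propositions 11.3 and 12.60).

## A Proof of Proposition 3.1

*Proof.* The case $d=0$ is trivial, so let $d\ne0$. The function
$$\psi(w)=\frac{H(y+w)-H(y)-\langle\nabla H(y),w\rangle-\frac A2\|w\|^2}{B-A}$$
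has curvature in $[0,1]$, with $\psi(0)=0$ and $\nabla\psi(0)=0$. Put $p=v-y=m-d/2$ and $p'=v'-y=m+d/2$. The left side of (3) equals $A\langle m,d\rangle+(B-A)(\psi(p')-\psi(p))$, so it suffices to prove
$$\psi(p')-\psi(p)\le\tfrac12\big(\langle m,d\rangle+\|m\|\,\|d\|\big).\tag{7}$$

Let $g=\nabla\psi(p)$ and $g'=\nabla\psi(p')$. Apply (F1) with $(w,w')=(p',p)$, and separately add its instances $(p',0)$ and $(0,p)$. This gives
$$\begin{aligned}\psi(p')-\psi(p)&\le\langle g',p'-p\rangle-\tfrac12\|g'-g\|^2,\\ \psi(p')-\psi(p)&\le\langle g',p'\rangle-\tfrac12\|g'\|^2-\tfrac12\|g\|^2.\end{aligned}$$
Combining them with weights $\tau$ and $1-\tau$, where $\tau\in[0,1)$, yields
$$\psi(p')-\psi(p)\le\langle g',p'-\tau p\rangle-\frac{1-\tau^2}2\|g'\|^2-\frac12\|g-\tau g'\|^2\le\frac{\|p'-\tau p\|^2}{2(1-\tau^2)}.$$
With $s=(1-\tau)/(1+\tau)\in(0,1]$, the last expression equals
$$\frac12\Big(s\|m\|^2+\langle m,d\rangle+\frac{\|d\|^2}{4s}\Big).$$
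The hypothesis allows the choice $s=\|d\|/(2\|m\|)$, which gives (7). $\square$

## B Convergence Analysis

### B.1 The Critical Tolerance

For $\lambda>\beta$, put $a=\lambda-\mu$ and $b=\lambda-\beta$, so that $0<b<a$. Define
$$E(r)=\frac{3\lambda\,(r^2+ab)}{2(a+b)\,r}-r.$$

**Lemma B.1.** *We have $\varepsilon^\star(\lambda)=\min_{r\in[b,a]}E(r)$ and $\varepsilon^\star(\lambda)\le\lambda/2+\mu<\lambda$.*

*Proof.* With $S=a+b$, we have $2S\,E(r)=(3\lambda-2S)r+3\lambda ab/r$. This function is convex on $r>0$, and its derivative at $b$ is $3\lambda(1-a/b)-2S<0$. Its derivative at $a$ is nonpositive exactly when $3\lambda(a-b)\le2aS$, which is the first case of (4). In that case the minimum is $E(a)=\lambda/2+\mu$.

Otherwise the minimizer is interior. This forces $3\lambda-2S=2\beta+2\mu-\lambda>0$, and the minimum is $\sqrt{3\lambda ab(3\lambda-2S)}/S$, which is the second case.

Finally, $\varepsilon^\star(\lambda)\le E(a)=\lambda/2+\mu$, and $\mu\le\beta/2<\lambda/2$. $\square$

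### B.2 Convergence Result

*Proof of Theorem 3.1.* For $t\ge0$, write
$$v^t=z^t+u^t,\qquad d^{t+1}=x^{t+1}-z^t,\qquad e^{t+1}=\nabla\phi_t(x^{t+1}).$$
The dual update gives $v^{t+1}=x^{t+1}+u^t$. Hence
$$d^{t+1}=v^{t+1}-v^t,\qquad e^{t+1}=\nabla f(x^{t+1})+\lambda(v^{t+1}-z^t).\tag{8}$$

**Step 1: Conjugate form of the potential.** The function $K=\frac\lambda2\|\cdot\|^2-f$ has curvature in $[b,a]$. By (F2), $H(v):=K^*(\lambda v)$ has curvature in $[A,B]$ with $A=\lambda^2/a$ and $B=\lambda^2/b$. Since $\nabla K=\lambda T$, we also have $\nabla H(T(x))=\lambda x$ for all $x$. Expanding (2) gives
$$\Phi^t=H(v^t)-\lambda\langle v^t,z^t\rangle+\tfrac\lambda2\|z^t\|^2.$$

Fix $t$, and abbreviate $d=d^{t+1}$, $e=e^{t+1}$ and $y=T(x^{t+1})$. Because $\|z^{t+1}-v^{t+1}\|\le\|z^t-v^{t+1}\|$, replacing $z^{t+1}$ by $z^t$ in this formula for $\Phi^{t+1}$ cannot decrease it. Using $\lambda z^t=\nabla H(y)-\lambda d$, we obtain
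$$\Phi^{t+1}-\Phi^t\le H(v^{t+1})-H(v^t)-\langle\nabla H(y),d\rangle+\lambda\|d\|^2.\tag{9}$$

**Step 2: Sufficient decrease.** If $d=0$, then (9) already gives $\Phi^{t+1}\le\Phi^t$. Let $d\ne0$. By (8), $y=v^{t+1}+d-e/\lambda$, so
$$m:=\tfrac12(v^t+v^{t+1})-y=-\tfrac32d+e/\lambda.$$
Lemma B.1 gives $\varepsilon<\lambda$, and hence $\|m\|\ge\frac12\|d\|$. Proposition 3.1 therefore applies. Its right side equals $\langle m,\omega\rangle$, where
$$\omega=\frac{A+B}2\,d+\frac{B-A}2\,\frac{\|d\|}{\|m\|}\,m.$$
The vector $\omega$ lies on the sphere with diameter $[Ad,Bd]$. Consequently,
$$A\|d\|\le\|\omega\|\le B\|d\|,\qquad(A+B)\langle\omega,d\rangle=\|\omega\|^2+AB\|d\|^2.$$
We may thus write $\|\omega\|=\lambda^2\|d\|/r$ with $r\in[b,a]$, and then
$$\langle\omega,d\rangle=\frac{\lambda^2(r^2+ab)}{(a+b)r^2}\|d\|^2.$$
Substituting into (9) and using $\|e\|\le\varepsilon\|d\|$,
$$\begin{aligned}\Phi^{t+1}-\Phi^t&\le-\tfrac32\langle\omega,d\rangle+\tfrac\varepsilon\lambda\|\omega\|\,\|d\|+\lambda\|d\|^2\\&=-\tfrac\lambda r\big(E(r)-\varepsilon\big)\|d\|^2\le-\sigma\|d\|^2.\end{aligned}$$
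The last inequality uses $E(r)\ge\varepsilon^\star(\lambda)>\varepsilon$ and $r\le a$. Together with $\Phi^t\ge f(z^t)\ge f_{\min}$, this proves part 1 and
$$\sum_{t\ge1}\|d^t\|^2\le(\Phi^0-f_{\min})/\sigma.\tag{10}$$

**Step 3: Finite identification.** Put $q^{t+1}=\lambda^{-1}\big(\nabla f(x^{t+1})-\nabla f(z^t)-e^{t+1}\big)$. Assumptions 3.1 and 3.2 give, for $t\ge1$,
$$\|q^t\|\le\frac{\beta+\varepsilon}\lambda\|d^t\|,\qquad\langle q^t,d^t\rangle\ge\frac{\mu-\varepsilon}\lambda\|d^t\|^2.\tag{11}$$
By (8), $v^{t+1}=T(z^t)-q^{t+1}$. Hence
$$T(z^{t+1})-T(z^t)=d^{t+2}+q^{t+2}-q^{t+1}.\tag{12}$$
The left side has norm at least $(1-\beta/\lambda)\|z^{t+1}-z^t\|$. The triangle inequality in $\ell^2$ and (11) now give
$$\sum_{t\ge0}\|z^{t+1}-z^t\|^2\le\Big(\frac{\lambda+2\beta+2\varepsilon}{\lambda-\beta}\Big)^2\sum_{t\ge1}\|d^t\|^2.$$
Each change of $z^t$ adds at least $\delta^2$ to the left side, so (10) proves part 2.

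**Step 4: Linear convergence and stationarity.** Let $z^t=\bar z$ for $t\ge t_0$. For such $t$, (12) reads $q^{t+1}=q^{t+2}+d^{t+2}$. Lemma B.1 gives $\lambda+2\mu-2\varepsilon>0$, so (11) implies
$$\|q^{t+1}\|^2\ge\|q^{t+2}\|^2+\frac{\lambda+2\mu-2\varepsilon}\lambda\|d^{t+2}\|^2\ge\kappa^{-2}\|q^{t+2}\|^2.$$
Thus $q^t=O(\kappa^t)$, and $d^{t+2}=q^{t+1}-q^{t+2}=O(\kappa^t)$. The stated rate follows from
$$x^{t+1}=\bar z+d^{t+1},\qquad u^{t+1}=-\lambda^{-1}\nabla f(\bar z)-q^{t+1}.$$
Finally, $\|\bar z-v^{t+1}\|\le\|w-v^{t+1}\|$ for all $w\in\mathcal C$ and $t\ge t_0$. Since $v^{t+1}\to T(\bar z)$, passing to the limit shows that $\bar z$ is $\lambda$-stationary. $\square$

## C Sharpness

### C.1 Isolating Two Feasible Points

Let $g\in\mathcal G$ have the largest absolute value. With a middle block of length $k-1$ and $n-k-1$ trailing zeros, define
$$\begin{aligned}z_+&=g\,(1,0,\ 1,\dots,1,\ 0,\dots,0),\\ z_-&=g\,(0,1,\ 1,\dots,1,\ 0,\dots,0),\\ c&=g\,(1,1,\ 2,\dots,2,\ 0,\dots,0).\end{aligned}$$
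Put $z_\circ=\frac12(z_++z_-)$ and $\zeta_\circ=\frac12(z_+-z_-)$.

**Lemma C.1.** *Let $w$ range over a bounded set. For all sufficiently large $R$:*

1. *$\Pi_{\mathcal C}(z_\circ+Rc+w)$ is $\{z_+\}$, $\{z_-\}$ or $\{z_+,z_-\}$ according as $\langle w,\zeta_\circ\rangle$ is positive, negative or zero.*
2. *$\Pi_{\mathcal C}(Rz_++w)=\{z_+\}$.*

*Proof.* Each $z\in\mathcal C$ has at most $k$ nonzero entries, and $gz_i\le g^2$ with equality only if $z_i=g$. Hence the maximizers of $\langle c,\cdot\rangle$ on $\mathcal C$ are exactly $z_+$ and $z_-$.

The first projection minimizes $\|z-z_\circ-w\|^2-2R\langle c,z\rangle$ over the finite set $\mathcal C$. For large $R$, its minimizers therefore lie in $\{z_+,z_-\}$. The value at $z_-$ minus the value at $z_+$ is $4\langle w,\zeta_\circ\rangle$, which proves part 1. Part 2 follows in the same way, since $z_+$ is the unique maximizer of $\langle z_+,\cdot\rangle$ on $\mathcal C$. $\square$

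### C.2 Periodic Runs

Given a symmetric matrix $Q$ and vectors $\hat z,\hat v,\zeta,d$, set
$$\begin{gathered}f(x)=\tfrac12\langle Q(x-\hat z),x-\hat z\rangle+\lambda\langle\hat z-\hat v,x\rangle,\\ z^t=\hat z+(-1)^t\zeta,\qquad v^t=\hat v-\tfrac12(-1)^td,\\ u^t=v^t-z^t,\qquad x^{t+1}=z^t+(-1)^td.\end{gathered}\tag{13}$$
Then $x^{t+1}+u^t=v^{t+1}$, so the dual update holds. Direct substitution gives $\nabla\phi_t(x^{t+1})=(-1)^te$, where
$$e=Q(\zeta+d)+\lambda(\tfrac12d-\zeta)=\tfrac32\lambda d-(\lambda I-Q)(\zeta+d).\tag{14}$$
Thus (13) is a run of (1) satisfying Assumption 3.2 whenever $\|e\|\le\varepsilon\|d\|$ and each $z^t$ is a projection of $v^t$.

*Proof of Theorem 3.2.*

**Step 1: Choosing the oscillation.** We find $Q$ with spectrum in $[\mu,\beta]$, and $(\zeta,d)\ne(0,0)$, such that $\|e\|\le\varepsilon\|d\|$ and $\langle\zeta,d\rangle\le0$.

If $\lambda\le\beta$, take $Q=\beta I$, any $\zeta\ne0$, and
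$$d=-\frac{2(\beta-\lambda)}{2\beta+\lambda}\,\zeta.$$
Then $e=0$ and $\langle\zeta,d\rangle\le0$, with strict inequality if $\lambda<\beta$.

Otherwise, $\lambda>\beta$ and $\varepsilon\ge\varepsilon^\star(\lambda)$. Take $Q=\operatorname{diag}(\mu,\beta,\dots,\beta)$. The matrix $P=(\lambda I-Q)^{-1}$ has the two eigenvalues $1/a$ and $1/b$, since $n\ge2$. Let $r$ minimize $E$ on $[b,a]$. By continuity, some unit vector $d$ satisfies $\|Pd\|=1/r$. The identity $(P-I/a)(P-I/b)=0$ gives
$$\langle Pd,d\rangle=\frac{r^2+ab}{(a+b)r^2}.$$
Set $e=\varepsilon rPd$ and $\zeta=P(\frac32\lambda d-e)-d$. Then (14) holds, $\|e\|=\varepsilon$, and
$$\langle\zeta,d\rangle=\tfrac32\lambda\langle Pd,d\rangle-\frac\varepsilon r-1=\frac{\varepsilon^\star(\lambda)-\varepsilon}r\le0,$$
with strict inequality if $\varepsilon>\varepsilon^\star(\lambda)$.

**Step 2: Placing it in $\mathcal C$.** Suppose that $\zeta\ne0$. The properties in Step 1 are preserved by a common rescaling of $\zeta,d,e$ and by an orthogonal change of coordinates applied to $Q,\zeta,d,e$. We may therefore assume $\zeta=\zeta_\circ$.

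Take $\hat z=z_\circ$ and $\hat v=z_\circ+Rc$ with $R$ large. By Lemma C.1, $z^t\in\Pi_{\mathcal C}(v^t)$, and this projection is unique if $\langle\zeta,d\rangle<0$. The iterate $z^t$ alternates between $z_+$ and $z_-$, whose supports differ.

The case $\zeta=0$ can occur only when $\lambda>\beta$ and $\varepsilon=\varepsilon^\star(\lambda)$. Then take $\hat z=z_+$ and $\hat v=Rz_+$. Lemma C.1 shows that $z^t\equiv z_+$ is the projection, while $x^{t+1}=z_++(-1)^td$ oscillates. $\square$

## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

*Proof.* In Steps 1–4 we divide $f$, $\beta$ and $\varepsilon$ by $\lambda$, so that $\lambda=1$. Either hypothesis then implies $\beta+2\varepsilon<1$.

**Step 1: Basic estimates.** For $t\ge1$, put
$$r^t=z^t-x^t,\qquad s^t=x^t-x^{t-1},\qquad e^t=\nabla f(x^t)+u^t,$$
and let $\mathcal L^t=f(x^t)-\langle u^t,r^t\rangle+\frac12\|r^t\|^2$ be the augmented Lagrangian. By (6), $\|e^t\|\le\varepsilon\|r^t\|$ and
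$$r^{t+1}=\nabla f(x^{t+1})-\nabla f(x^t)-e^{t+1}+e^t.\tag{15}$$
Smoothness gives $\mathcal L^t\ge f(z^t)+\frac12(1-\beta-2\varepsilon)\|r^t\|^2\ge f_{\min}$.

The projection does not increase the augmented Lagrangian, and the dual step adds $\|r^{t+1}\|^2$. Expanding the $x$-step around $x^{t+1}$ therefore yields
$$\mathcal L^t-\mathcal L^{t+1}\ge D^{t+1}+\tfrac12\|s^{t+1}\|^2-\langle e^{t+1},s^{t+1}\rangle-\|r^{t+1}\|^2,\tag{16}$$
where $D^{t+1}=f(x^t)-f(x^{t+1})+\langle\nabla f(x^{t+1}),s^{t+1}\rangle$.

**Step 2: Smooth objectives.** Suppose $2(\beta+\varepsilon)<1$, so that $p:=\beta/(1-2\varepsilon)<\frac12$. Let $R_N$ and $S_N$ be the $\ell^2$ norms of $(r^t)_{t=2}^N$ and $(s^t)_{t=2}^N$. By (15),
$$R_N\le\beta S_N+2\varepsilon R_N+\varepsilon\|r^1\|,\qquad\text{so}\qquad R_N\le pS_N+O(1).$$
Summing (16), and using $D^t\ge-\frac\beta2\|s^t\|^2$ and Cauchy–Schwarz, gives
$$\mathcal L^1-f_{\min}\ge\tfrac{1-\beta}2S_N^2-\varepsilon R_NS_N-R_N^2\ge\tfrac12(1-2p)(1+p)S_N^2-O(S_N+1),$$
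with constants independent of $N$. Hence $S_N$ and $R_N$ are bounded, and $s^t,r^t\to0$.

**Step 3: Convex objectives.** Suppose that $f$ is convex, and put $\eta=(1-\beta)/2\in(\varepsilon,\frac12)$. Fix $t\ge1$, write $s=s^{t+1}$ and $r=r^{t+1}$, and define
$$h=\frac{\nabla f(x^{t+1})-\nabla f(x^t)}\beta,\qquad\xi=e^{t+1}+\eta h,\qquad\chi=e^t-\eta h.$$
By (F1), $D^{t+1}\ge\frac\beta2\|h\|^2$ and $\langle h,s-h\rangle\ge0$. By (15), $h=r+\xi-\chi$. Expansion gives
$$\begin{aligned}\tfrac\beta2\|h\|^2+\tfrac12\|s\|^2-\langle e^{t+1},s\rangle-\|r\|^2={}&(1+\eta)\langle h,s-h\rangle+\tfrac12\|s-h-\xi\|^2\\&+\langle r,\xi-2\chi\rangle+\|\chi\|^2-\langle\xi,\chi\rangle-\tfrac12\|\xi\|^2.\end{aligned}\tag{17}$$

To handle the term involving $r$, set
$$\xi'=(1-\eta)\xi+\eta\chi,\quad\chi'=\eta\xi+(1-\eta)\chi,\quad\tau_1=\frac{1+\eta}{2\eta\beta},\quad\tau_2=\frac{2-\eta}{2\eta\beta}.$$
Then $e^{t+1}=\xi'-\eta r$, $e^t=\chi'+\eta r$ and $2\eta(\tau_1\xi'-\tau_2\chi')=\xi-2\chi$. The second line of (17) consequently equals
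$$\mathcal Q(\xi,\chi)+\tau_1\big(\eta^2\|r\|^2-\|e^{t+1}\|^2\big)+\tau_2\big(\eta^2\|r\|^2-\|e^t\|^2\big),$$
where
$$\begin{aligned}\mathcal Q(\xi,\chi)&=\tau_1\|\xi'\|^2+\tau_2\|\chi'\|^2+\|\chi\|^2-\langle\xi,\chi\rangle-\tfrac12\|\xi\|^2\\&=\frac{(1-2\eta+3\eta^2)\|\xi\|^2+2\eta(2-\eta)\langle\xi,\chi\rangle+(1-\eta)(2-\eta)\|\chi\|^2}{2\eta\beta}.\end{aligned}$$
The numerator has positive diagonal coefficients and determinant $(2-\eta)(1-2\eta)(1-\eta+\eta^2)>0$. Thus $\mathcal Q$ is positive definite.

By (16) and (17), the sequence $\Psi^t=\mathcal L^t+\tau_2\|e^t\|^2\ge f_{\min}$ satisfies
$$\Psi^t-\Psi^{t+1}\ge\tfrac12\|s-h-\xi\|^2+\mathcal Q(\xi,\chi)+(\tau_1+\tau_2)(\eta^2-\varepsilon^2)\|r\|^2.$$
Hence $r$, $\xi$, $\chi$ and $s-h-\xi$ tend to zero as $t\to\infty$. So do $h=r+\xi-\chi$ and $s$.

**Step 4: Settling.** In both cases, $z^{t+1}-z^t=s^{t+1}+r^{t+1}-r^t\to0$. Since $\mathcal C$ is finite, $z^t$ is eventually equal to some $\bar z$. Then $x^t\to\bar z$ and $u^t=e^t-\nabla f(x^t)\to-\nabla f(\bar z)$. Passing to the limit in $\bar z\in\Pi_{\mathcal C}(x^t+u^t)$ proves stationarity.

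**Step 5: Necessity.** We return to general $\lambda$. If $\lambda\le2(\beta+\varepsilon)$, use (13) for all integers $t$, with
$$\zeta=0,\qquad d\ne0,\qquad\hat z=z_+,\qquad\hat v=Rz_+,\qquad Q=-\frac{\lambda\beta}{2(\beta+\varepsilon)}I.$$
Then $\|Q\|\le\beta$, and (14) gives $\|e\|=\frac{\lambda\varepsilon}{2(\beta+\varepsilon)}\|d\|\le\varepsilon\|d\|$. Since $z^t$ is constant, the $x$- and $u$-updates of (1) and (6) coincide. By Lemma C.1, $\Pi_{\mathcal C}(x^t+u^t)=\{z_+\}$ for large $R$. This is a run of (6) in which $x^t$ oscillates.

If $\lambda\le\beta+2\varepsilon$, put $\theta=\min\{\beta,\lambda\}$ and take the convex function $f(x)=\frac\theta2\|x-z_\circ\|^2-\lambda R\langle c,x\rangle$. Define
$$x^t=z_\circ+\tfrac13(-1)^t\zeta_\circ,\qquad z^t=z_\circ+(-1)^t\zeta_\circ,\qquad u^t=Rc-\tfrac13(-1)^t\zeta_\circ.$$
Then $u^t-u^{t-1}=x^t-z^t$, and
$$\|\nabla f(x^t)+\lambda u^t\|=\tfrac13(\lambda-\theta)\|\zeta_\circ\|\le\tfrac23\varepsilon\|\zeta_\circ\|=\varepsilon\|x^t-z^t\|.$$
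Moreover, $x^t+u^t=z_\circ+Rc$, which projects onto $\{z_+,z_-\}$ for large $R$. This is a run of (6) in which $z^t$ alternates. $\square$

### D.2 Proof of Proposition 4.1

*Proof.* Appendix B.2 uses the projection property in two places. Step 1 needs only $\|z^{t+1}-v^{t+1}\|\le\|z^t-v^{t+1}\|$, which holds because $z^t\in\mathcal N_t$. At the end of Step 4, take the limit along the indices $t$ for which $w\in\mathcal N_t$. $\square$

### D.3 Proof of Proposition 4.2

*Proof.* Choose $M>2$ with $4\lambda/(3M-5)\le\beta$. Take $n=2$, $k=1$, $\mathcal G=\{0,1,-M\}$ and weights $(M^2,1)$. In (13), let
$$Q=\frac{2\lambda}{3M-5}\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad\hat z=\tfrac12(1,-M),\quad\zeta=\tfrac12(1,M),\quad d=(-1,M-2),\quad\hat v=(2,-2M).$$
The objective is convex and $\beta$-smooth. We have $Q(\zeta+d)=\lambda(1,1)$ and $\frac12d-\zeta=(-1,-1)$. Thus $e=0$ in (14), and the $x$-updates are exact.

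It remains to check the projections. For even $t$ we have $v^t=(\frac52,\,1-\frac52M)$, and for odd $t$ we have $v^t=(\frac32,\,-1-\frac32M)$. In both cases, the nearest levels for the two coordinates are $1$ and $-M$. Retaining a coordinate reduces the weighted squared distance by the following amounts:

| | First coordinate | Second coordinate |
|---|---|---|
| $t$ even | $4M^2$ | $4M^2-2M$ |
| $t$ odd | $2M^2$ | $2M^2+2M$ |

The unique weighted projection is therefore $(1,0)$ for even $t$ and $(0,-M)$ for odd $t$, which agrees with $z^t$. $\square$
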